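\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\B}[1]{\mathcal{L}(#1)}
\newcommand{\Bsa}[1]{\mathcal{L}^{\mathrm{sa}}(#1)}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}

\title{A maximum principle proof of the Gaussian mean width strong converse for identification via quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
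We give a short, self-contained proof of Singh's single-letter strong converse bound on the classical identification capacity of finite-dimensional quantum channels. The original argument combines Sudakov's inequality with a concentration inequality for Gaussian series of matrices. Ours uses neither, and involves no random vectors and no coverings. We subtract the log-partition function of the input system from that of the code, and apply the second derivative test at an approximate maximum of the difference. This bounds the code size at every blocklength, with explicit constants, whenever the two error probabilities sum to less than one. We also verify the semidefinite representation of the bound, and recover the accompanying Gaussian mean width estimates, the lower one when the reference state is an output of the channel.
\end{abstract}

\tableofcontents

\section{Introduction}

An identification code \cite{AD,Lober,Winter} for $n$ uses of a quantum channel $\cN:\B{A}\to\B{B}$, with $A$ and $B$ finite-dimensional, selects points of the set
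\begin{equation}
I_n(\cN):=\{\cN^{\otimes n}(\rho):\rho\in\cD(A^{\otimes n})\}
\end{equation}
that are far apart in trace norm. To prove a converse bound, one has to show that there cannot be too many such points. Singh \cite{Singh} did this in a Euclidean geometry determined by a full-rank state $\sigma$ on $B$. His bound is expressed through the \emph{weighted singular operator}
\begin{equation}\label{eq:Q}
Q_{\cN,\sigma}=\sum_a\Bigl[\cN^*\bigl(\sigma^{-1/4}E_a\sigma^{-1/4}\bigr)\Bigr]^2,
\end{equation}
where $\{E_a\}_a$ is any Hilbert--Schmidt orthonormal basis of the Hermitian operators on $B$. We give a new proof of his theorem \cite[Theorem 1.2]{Singh}, in the following form. Here $N_{(n,\lambda_1,\lambda_2)}(\cN)$ is the largest size of a code with blocklength $n$ and errors $\lambda_1,\lambda_2$ (Definition~\ref{def:ID}).

\begin{theorem}\label{thm:main}
Let $\cN:\B{A}\to\B{B}$ be a quantum channel between finite-dimensional systems, and let $\lambda_1,\lambda_2>0$ satisfy $\lambda_1+\lambda_2<1$. For every full-rank state $\sigma\in\cD_+(B)$ and every $n\geq1$,
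\begin{equation}\label{eq:finite}
\log N_{(n,\lambda_1,\lambda_2)}(\cN)\leq 1+\frac{n\log d_A}{(1-\lambda_1-\lambda_2)^2}\,\norm{Q_{\cN,\sigma}}_\infty^n .
\end{equation}
Consequently,
\begin{equation}\label{eq:rate}
\limsup_{n\to\infty}\frac1n\log\log N_{(n,\lambda_1,\lambda_2)}(\cN)\leq\inf_{\sigma\in\cD_+(B)}\log\norm{Q_{\cN,\sigma}}_\infty .
\end{equation}
The right hand side is the logarithm of the value of the semidefinite program \eqref{eq:SDP}.
\end{theorem}

The proof in \cite{Singh} passes from packings to coverings, from coverings to the Gaussian mean width of $I_n(\cN)$ by Sudakov's inequality \cite{Sudakov}, and from the width to $Q_{\cN,\sigma}$ by the matrix Gaussian series bound \cite[Theorem 4.6.1]{TroppBook}. The last two steps are quoted results, usually derived from a Gaussian comparison theorem and from Lieb's concavity theorem. The later entanglement-assisted converse \cite{SinghCE} starts from a one-shot form of the same estimate, so it relies on both as well. For earlier converse bounds, see \cite{AW,APW,YBD}.

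We replace this chain by one comparison. In suitable coordinates, the code outputs are separated vectors $x_i=(\Tr\rho_iM_\alpha)_\alpha$, where the observables $M_\alpha$ satisfy $\sum_\alpha M_\alpha^2=Q_{\cN,\sigma}^{\otimes n}$. For a temperature $T>0$, consider
\begin{equation}
f(y)=\ln\sum_ie^{\langle y,x_i\rangle},\qquad h(y)=T\ln\Tr e^{\sum_\alpha y_\alpha M_\alpha/T}.
\end{equation}
The Laplacian of $h$ is at most $\norm{Q_{\cN,\sigma}}_\infty^n/T$. The Laplacian of $f$ is a variance of the points $x_i$, so it is large unless one term makes up half of the sum. Take $T$ large. At a maximum of $f-h$ we have $\Delta f\leq\Delta h$, so one term does make up half of the sum, and this forces $f\leq h+\ln2$ there. The same inequality then holds everywhere, and at $y=0$ it is \eqref{eq:finite}. Lemmas~\ref{lem:max} and~\ref{lem:trace} carry this out. The only matrix analysis they need is the formula for the derivative of the exponential.

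The converse no longer depends on the width estimates of \cite[Theorem 1.1]{Singh}. For completeness we derive these too, along with the bound on the code size in terms of the width \cite[Theorem 3.8]{Singh}; see Theorem~\ref{thm:width}.

The operator $Q_{\cN,\sigma}$, the weighted geometry and the semidefinite program all come from \cite{Singh}. Our contribution is Lemma~\ref{lem:max} and its use with the trace exponential. We are not aware of an earlier appearance of that lemma, but its ingredients are familiar. The function $f$ is the smooth maximum in Chatterjee's proof of the Sudakov--Fernique inequality \cite{Chatterjee}. Gibbs measures and estimation errors are related to lower bounds for Gaussian processes in \cite{CR,PZ,Zadik}, and entropy is traded for small covariance in \cite{Eldan}. Our handling of an unattained supremum is the Euclidean case of Omori's maximum principle \cite{Omori}. Trace exponentials entered identification theory in \cite{AW}. Inequality \eqref{eq:duhamel} below is the classical bound on the Duhamel two-point function \cite{DLS}, and its polynomial analogue underlies the short proof of the matrix Khintchine inequality in \cite[Section 7]{TroppSecond}.

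\subsection{Outline}

\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and shows that code outputs are separated.
\item Sections~\ref{sec:Q}--\ref{sec:converse} prove Theorem~\ref{thm:main}. Section~\ref{sec:width}, which that proof does not use, treats Gaussian mean widths.
\item Section~\ref{sec:discussion} extends the argument to arbitrary Euclidean geometries.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

For a Hilbert space $A$ of finite dimension $d_A$, the symbols $\B{A}$, $\Bsa{A}$, $\cD(A)$ and $\cD_+(A)$ stand for the linear operators, Hermitian operators, states and full-rank states on $A$. Schatten norms are written $\norm{\cdot}_p$. A channel $\cN$ is a completely positive trace-preserving map, and $\cN^*$ is its Hilbert--Schmidt adjoint, so $\cN^*(\iden)=\iden$. On $\R^m$ we use the Euclidean norm $|\cdot|$ and the Laplacian $\Delta=\sum_a\partial_a^2$. We write $\log=\log_2$, and read $\log\log N$ as $0$ when $N=1$.

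\subsection{Weighted Euclidean geometries}

For $\sigma\in\cD_+(B)$, put $\Phi_\sigma(Y):=\sigma^{-1/4}Y\sigma^{-1/4}$. On $\Bsa{B}$, define
\begin{equation}
\langle Y,Z\rangle_\sigma:=\Tr\bigl(\Phi_\sigma(Y)\Phi_\sigma(Z)\bigr),\qquad\norm{Y}_\sigma:=\norm{\Phi_\sigma(Y)}_2 .
\end{equation}
As in \cite[Lemma 2.1]{Singh}, this norm is at least the trace norm. To see this, choose a Hermitian unitary $U$ with $\Tr(YU)=\norm{Y}_1$. Cauchy--Schwarz gives $\norm{\sigma^{1/4}U\sigma^{1/4}}_2^2=\Tr[(\sigma^{1/2}U)^2]\leq\norm{\sigma^{1/2}U}_2^2=1$, and then
\begin{equation}\label{eq:dom}
\norm{Y}_1=\Tr\bigl(\Phi_\sigma(Y)\,\sigma^{1/4}U\sigma^{1/4}\bigr)\leq\norm{Y}_\sigma .
\end{equation}

\subsection{Classical identification task}

\begin{definition}\label{def:ID}
An $(n,N,\lambda_1,\lambda_2)$ identification code for $\cN$ consists of states $\rho_1,\dots,\rho_N$ on $A^{\otimes n}$ and operators $0\leq D_1,\dots,D_N\leq\iden$ on $B^{\otimes n}$ such that the outputs $\omega_i:=\cN^{\otimes n}(\rho_i)$ satisfy
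\begin{equation}
\Tr(\omega_iD_i)\geq1-\lambda_1\quad\text{for all }i,\qquad\Tr(\omega_jD_i)\leq\lambda_2\quad\text{for all }j\neq i.
\end{equation}
The largest possible $N$ is denoted $N_{(n,\lambda_1,\lambda_2)}(\cN)$.
\end{definition}

Put $\zeta:=1-\lambda_1-\lambda_2$. By \eqref{eq:dom} for the state $\sigma^{\otimes n}$, the outputs of a code satisfy
\begin{equation}\label{eq:sep}
\norm{\omega_i-\omega_j}_{\sigma^{\otimes n}}\geq\norm{\omega_i-\omega_j}_1\geq\Tr\bigl[(\omega_i-\omega_j)(2D_i-\iden)\bigr]\geq2\zeta\qquad(i\neq j).
\end{equation}

\section{Main results}

\subsection{The singular operator}\label{sec:Q}

Fix $\sigma\in\cD_+(B)$ and a Hilbert--Schmidt orthonormal basis $\{E_a\}_a$ of $\Bsa{B}$, and set $M_a:=\cN^*(\Phi_\sigma(E_a))$. In \cite{Singh}, $Q_{\cN,\sigma}$ is defined as $\E[\cN^*(\sigma^{-1/2}G_\sigma\sigma^{-1/2})^2]$, with $G_\sigma$ a standard Gaussian vector for $\langle\cdot,\cdot\rangle_\sigma$. Writing $G_\sigma=\sum_ag_a\Phi_\sigma^{-1}(E_a)$ with independent standard normal $g_a$ shows that this equals $\sum_aM_a^2$. Thus it agrees with \eqref{eq:Q} for every choice of basis. We take $E_0=\sigma^{1/2}$. Then $M_0=\iden$, and so $Q_{\cN,\sigma}\geq\iden$.

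For $\alpha=(a_1,\dots,a_n)$, let $E_\alpha:=E_{a_1}\otimes\dots\otimes E_{a_n}$ and $M_\alpha:=M_{a_1}\otimes\dots\otimes M_{a_n}$. Define $x(\rho):=(\Tr\rho M_\alpha)_\alpha$. This is the coordinate vector of $\Phi_{\sigma^{\otimes n}}(\cN^{\otimes n}(\rho))$ in the orthonormal basis $\{E_\alpha\}_\alpha$. Therefore
\begin{equation}\label{eq:coord}
|x(\rho)-x(\rho')|=\norm{\cN^{\otimes n}(\rho-\rho')}_{\sigma^{\otimes n}},\qquad\sum_\alpha M_\alpha^2=Q_{\cN,\sigma}^{\otimes n}.
\end{equation}

\subsection{Packings via the maximum principle}

\begin{lemma}\label{lem:max}
Let $\zeta>0$, and let $x_1,\dots,x_N\in\R^m$ satisfy $|x_i-x_j|\geq2\zeta$ for $i\neq j$. Suppose that $h:\R^m\to\R$ is twice continuously differentiable and that, for all $y$,
\begin{equation}
h(y)\geq\max_i\langle y,x_i\rangle,\qquad\Delta h(y)\leq\zeta^2 .
\end{equation}
Then $N\leq2e^{h(0)}$.
\end{lemma}

\begin{proof}
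Put $f(y):=\ln\sum_ie^{\langle y,x_i\rangle}$ and $u:=f-h$. The weights $p_i(y):=e^{\langle y,x_i\rangle-f(y)}$ sum to one, and $p_i\leq e^{-u}$ by the first hypothesis. In particular $u\leq\ln N$. Differentiating $f$ twice gives
\begin{equation}
\Delta f=\sum_ip_i|x_i|^2-\Bigl|\sum_ip_ix_i\Bigr|^2=\frac12\sum_{i,j}p_ip_j|x_i-x_j|^2\geq2\zeta^2\sum_ip_i(1-p_i)\geq2\zeta^2(1-e^{-u}).
\end{equation}
By the second hypothesis,
\begin{equation}\label{eq:pde}
\Delta u\geq\zeta^2\bigl(1-2e^{-u}\bigr).
\end{equation}
Let $\delta>0$. Since $u$ is bounded above, $u(y)-\delta|y|^2$ attains its maximum at some point $y_\delta$. At this point $u(y_\delta)\geq u(0)$ and $\Delta u(y_\delta)\leq2m\delta$. Hence \eqref{eq:pde} gives $\zeta^2(1-2e^{-u(0)})\leq2m\delta$. Letting $\delta\to0$, we obtain $Ne^{-h(0)}=e^{u(0)}\leq2$.
\end{proof}

The next lemma provides the function $h$.

\begin{lemma}\label{lem:trace}
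Let $M_1,\dots,M_m$ be Hermitian $d\times d$ matrices with $\sum_aM_a^2\leq q\iden$, and write $M(y):=\sum_ay_aM_a$. For $T>0$, the smooth function $h_T(y):=T\ln\Tr e^{M(y)/T}$ satisfies
\begin{equation}
h_T(0)=T\ln d,\qquad h_T(y)\geq\lambda_{\max}(M(y)),\qquad\Delta h_T(y)\leq q/T.
\end{equation}
\end{lemma}

\begin{proof}
The first two claims are immediate. For the third, let $H$ and $V$ be Hermitian and put $z(t):=\Tr e^{H+tV}$, so that $z'(t)=\Tr(Ve^{H+tV})$. The derivative of $e^{H+tV}$ at $t=0$ is $\int_0^1e^{sH}Ve^{(1-s)H}\,ds$. In an eigenbasis of $H$, with eigenvalues $\mu_j$, convexity of the scalar exponential gives
\begin{equation}\label{eq:duhamel}
z''(0)=\sum_{j,k}|V_{jk}|^2\int_0^1e^{s\mu_j+(1-s)\mu_k}\,ds\leq\sum_{j,k}|V_{jk}|^2\,\frac{e^{\mu_j}+e^{\mu_k}}2=\Tr(e^HV^2).
\end{equation}
Since $(\ln z)''\leq z''/z$, we get $(\ln z)''(0)\leq\Tr(\tau V^2)$ for the state $\tau:=e^H/\Tr e^H$. Take $H=M(y)/T$ and $V=M_a/T$. This gives $\partial_a^2h_T(y)\leq\Tr(\tau M_a^2)/T$, and it remains to sum over $a$.
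\end{proof}

\subsection{Identification strong converse}\label{sec:converse}

\begin{proof}[Proof of \eqref{eq:finite} and \eqref{eq:rate}]
Take an $(n,N,\lambda_1,\lambda_2)$ code, and put $q:=\norm{Q_{\cN,\sigma}}_\infty^n\geq1$. By \eqref{eq:sep} and \eqref{eq:coord}, the points $x_i:=x(\rho_i)$ are at mutual distance at least $2\zeta$, and $\sum_\alpha M_\alpha^2\leq q\iden$. Apply Lemma~\ref{lem:trace} to the $M_\alpha$, with $d=d_A^n$ and $T:=q/\zeta^2$. Then $\Delta h_T\leq\zeta^2$ and
\begin{equation}
\langle y,x_i\rangle=\Tr\bigl(\rho_iM(y)\bigr)\leq\lambda_{\max}(M(y))\leq h_T(y).
\end{equation}
Lemma~\ref{lem:max} now gives $N\leq2d_A^{nT}$, which is \eqref{eq:finite}. Since $q\geq1$, the right hand side of \eqref{eq:finite} is at most $(1+\zeta^{-2}n\log d_A)\,q$. Taking another logarithm, dividing by $n$, letting $n\to\infty$ and optimizing over $\sigma$ proves \eqref{eq:rate}.
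\end{proof}

The last assertion of Theorem~\ref{thm:main} does not involve codes, and we check it along the lines of \cite[Section 3.3]{Singh}. Regard $\B{B}$ as a Hilbert space with orthonormal basis $\{E_a\}_a$. On this space let $L_\sigma(X):=\sigma X$ and $R_\sigma(X):=X\sigma$, and for a self-adjoint operator $W$ on it let
\begin{equation}
\Xi(W):=\sum_{a,b}\operatorname{Re}\Tr\bigl(E_aW(E_b)\bigr)\,\cN^*(E_a)\cN^*(E_b).
\end{equation}

\begin{proposition}
The quantity $\inf_{\sigma\in\cD_+(B)}\norm{Q_{\cN,\sigma}}_\infty$ equals the infimum of $\theta\in\R$ over states $\sigma\in\cD(B)$ and self-adjoint operators $W,H$ on $\B{B}$ subject to
\begin{equation}\label{eq:SDP}
\Xi(W)\leq\theta\iden,\qquad\begin{pmatrix}W&\id\\ \id&H\end{pmatrix}\geq0,\qquad\begin{pmatrix}L_\sigma&H\\ H&R_\sigma\end{pmatrix}\geq0 .
\end{equation}
\end{proposition}

\begin{proof}
If $W\geq0$, the real part of its matrix equals $C^{\mathsf T}C$ for some real matrix $C$, so $\Xi(W)=\sum_c\bigl(\sum_aC_{ca}\cN^*(E_a)\bigr)^2\geq0$. Thus the linear map $\Xi$ preserves order. For $\sigma\in\cD_+(B)$ and $W_\sigma:=\Phi_\sigma^2=(L_\sigma R_\sigma)^{-1/2}$, we may take $C$ to be the matrix of $\Phi_\sigma$. This shows that $\Xi(W_\sigma)=Q_{\cN,\sigma}$. As $L_\sigma$ and $R_\sigma$ commute, Schur complements show that $W=W_\sigma$, $H=W_\sigma^{-1}$, $\theta=\norm{Q_{\cN,\sigma}}_\infty$ is feasible.

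Conversely, take any feasible point. The second constraint forces $H>0$ and $W\geq H^{-1}$. The third then forces $R_\sigma>0$, so that $\sigma$ has full rank, and $HR_\sigma^{-1}H\leq L_\sigma$. The latter says that $(R_\sigma^{-1/2}HR_\sigma^{-1/2})^2\leq L_\sigma R_\sigma^{-1}$. The square root is operator monotone, so $H\leq(L_\sigma R_\sigma)^{1/2}=W_\sigma^{-1}$. Hence $W\geq W_\sigma$, and $\theta\iden\geq\Xi(W)\geq Q_{\cN,\sigma}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Gaussian mean width behaviour}\label{sec:width}

Let $g$ be a standard Gaussian vector indexed by $\alpha$, and let $M(g)=\sum_\alpha g_\alpha M_\alpha$. In the coordinates of Section~\ref{sec:Q}, the Gaussian mean width of $I_n(\cN)$ for $\langle\cdot,\cdot\rangle_{\sigma^{\otimes n}}$ is
\begin{equation}
w_n:=\E\sup_{\rho\in\cD(A^{\otimes n})}\langle g,x(\rho)\rangle=\E\lambda_{\max}(M(g)).
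\end{equation}

\begin{theorem}\label{thm:width}
Let $\cN:\B{A}\to\B{B}$ be a channel, $\sigma\in\cD_+(B)$, $n\geq1$, and $r:=\norm{Q_{\cN,\sigma}}_\infty^n-1$.
\begin{enumerate}
\item[(a)] $w_n\leq\sqrt{2nr\ln d_A}$.
\item[(b)] If $\sigma=\cN(\eta)$ for some state $\eta$, then $w_n\geq\sqrt{r/(2\pi)}$.
\item[(c)] If $\lambda_1,\lambda_2>0$ and $\zeta=1-\lambda_1-\lambda_2>0$, then $\ln N_{(n,\lambda_1,\lambda_2)}(\cN)\leq\ln2+w_n^2/\zeta^2$.
\end{enumerate}
\end{theorem}

Since $\ln d_A\leq\log d_A$, parts (a) and (b) contain \cite[Theorem 1.1]{Singh}. Part (c) bounds the left hand side of \eqref{eq:rate} by $\max\{0,2\limsup_n\frac1n\log w_n\}$, which is the intermediate inequality of \cite[Theorem 3.8]{Singh}.

\begin{proof}
Write $0$ for the index $(0,\dots,0)$, and let $X:=\sum_{\alpha\neq0}g_\alpha M_\alpha$. As $M_0=\iden$, we have $w_n=\E\lambda_{\max}(X)$. Moreover $\sum_{\alpha\neq0}M_\alpha^2=Q_{\cN,\sigma}^{\otimes n}-\iden$ has largest eigenvalue $r$.

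(a) Let $h_T$ be the function of Lemma~\ref{lem:trace} for the family $\{M_\alpha\}_{\alpha\neq0}$. Its derivatives $\partial_\alpha h_T$ and $\partial_\alpha^2h_T$ are bounded, by the formulas in the proof of that lemma. Gaussian integration by parts therefore gives $\frac{d}{ds}\E h_T(sg)=s\,\E(\Delta h_T)(sg)\leq sr/T$ for $s\geq0$. Integrating over $[0,1]$ yields $w_n\leq\E h_T(g)\leq Tn\ln d_A+r/(2T)$. Now minimize over $T>0$.

(b) We follow the argument of \cite[Theorem 3.5]{Singh}, and may assume $r>0$. For $a\neq0$ we have $\Tr(\eta M_a)=\Tr(\sigma^{1/2}E_a)=0$, so $\Tr(\eta^{\otimes n}X)=0$. Thus $\lambda_{\max}(\pm X)\geq0$, and $\norm{X}_\infty\leq\lambda_{\max}(X)+\lambda_{\max}(-X)$. By symmetry, $2w_n\geq\E\norm{X\psi}$ for every unit vector $\psi$. Choose $\psi$ with $\E\norm{X\psi}^2=r$. After a rotation of $g$, the quadratic form $\norm{X\psi}^2$ becomes $r\sum_jc_jg_j^2$, with $c_j\geq0$ and $\sum_jc_j=1$. Concavity of the square root gives $\E\norm{X\psi}\geq\sqrt r\sum_jc_j\E|g_j|=\sqrt{2r/\pi}$.

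(c) Take a code with $N\geq2$, and let $x_i=x(\rho_i)$. Then $w_n\geq\E\max_i\langle g,x_i\rangle>0$. For $s>0$, define $\varphi_s(y):=\E\lambda_{\max}(M(y+sg))$. This is the Gaussian smoothing of a Lipschitz function, so it is smooth and obeys the heat equation $\partial_s\varphi_s=s\Delta\varphi_s$. Subadditivity of $\lambda_{\max}$ gives $\varphi_{s+t}\leq\varphi_s+tw_n$ for $t>0$, and hence $\Delta\varphi_s\leq w_n/s$. Also $\varphi_s(y)\geq\E\langle y+sg,x_i\rangle=\langle y,x_i\rangle$ and $\varphi_s(0)=sw_n$. Apply Lemma~\ref{lem:max} to $h=\varphi_s$ with $s=w_n/\zeta^2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses $\sigma$ only to produce the observables $M_\alpha$, so it applies to other geometries. Let $W$ be any positive definite operator on the real Hilbert space $\Bsa{B^{\otimes n}}$. As in \cite[Section 5]{Singh}, let $K(W)$ be the least constant with $\norm{Y}_1\leq K(W)\norm{W^{1/2}(Y)}_2$ for all $Y$. Put $M_\alpha:=(\cN^{\otimes n})^*(W^{1/2}(E_\alpha))$ and $Q_{\cN^{\otimes n},W}:=\sum_\alpha M_\alpha^2$. By \eqref{eq:sep}, the vectors $(\Tr\rho_iM_\alpha)_\alpha$ of a code are at mutual distance at least $2\zeta/K(W)$. Lemmas~\ref{lem:max} and~\ref{lem:trace}, with $\zeta/K(W)$ in place of $\zeta$, give
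\begin{equation}
\log N_{(n,\lambda_1,\lambda_2)}(\cN)\leq1+\frac{n\log d_A}{\zeta^2}\,K(W)^2\,\norm{Q_{\cN^{\otimes n},W}}_\infty
\end{equation}
whenever $\zeta=1-\lambda_1-\lambda_2>0$. Optimizing over $W$ recovers the fully optimized converse \cite[Theorem 5.2]{Singh}. It also gives, with explicit constants, the one-shot estimate \cite[Theorem 2.10]{SinghCE} from which the entanglement-assisted converse is derived. We have not changed or reproved the remaining steps of that derivation, which concern the smooth max-information of a channel.

\end{document}
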